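# Error Lower Bounds for Projecting a Point onto a Linear Manifold with Fewer Than Two Gram-Schmidt Sweeps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A point is to be projected onto a linear manifold defined by $m$ equations, using factors computed by the modified Gram-Schmidt method with precision $\varepsilon$. We consider deterministic algorithms that keep $o(m)$ vectors, read the computed columns one at a time, and form scalar products and linear combinations. The error is the larger of the scaled forward error and the scaled residual. Up to powers of $m$, for large $m$ and small $\varepsilon$, the best worst-case error on numerically full-rank problems is $\varepsilon^{1/2}$ with $m$ to $(3/2-o(1))m$ readings, and $\varepsilon^{2/3}$ with $3m/2$ to $(2-o(1))m$ readings. The error $\varepsilon$, known to be attainable with $2m$ readings, therefore cannot be had at an asymptotically lower cost. The intermediate level requires an order of reading that depends on the point.

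## 1. INTRODUCTION

Let $A$ be a real $n\times m$ matrix of full rank, with $2\le m<n$, and let $b$ and $p$ be real vectors. We are concerned with the solution $x^*$ of

$$\min_{A^Tx=b}\tfrac12\|x-p\|^2. \tag{1.1}$$

Norms are Euclidean or spectral, $K(A)=\|A\|\,\|A^+\|$, and $\varepsilon$ is the unit roundoff. We write $X\lesssim Y$ if $X\le m^cY$ for an absolute constant $c$, and $X\asymp Y$ if this holds in both directions. The symbol $O(Y)$ denotes a quantity whose norm is $\lesssim Y$.

In [1] Arioli and Laratta analyze two algorithms that obtain $x^*$ from a factorization $A=QR$ in one sweep over the columns of $Q$. One of them extends a method of Huang [2]. For $m<n$ they find similar error bounds for both algorithms, whether $Q$ comes from the modified Gram-Schmidt (MGS), Householder, or Givens method.

With MGS factors the direction of the sweep matters. For $b=0$ it is shown in [3] that the forward sweep is as accurate as the conditioning permits. In [4, 5] Björck and Paige obtain a small residual from a backward sweep, and they treat the general problem by a forward sweep followed by a backward one. This doubles the work for each new point $p$.

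Here we ask how much of the second sweep is needed. We allow the algorithms of [1] to be modified in any way that uses scalar products and linear combinations of $s$ stored vectors, with deterministic decisions. Let $N$ be the number of times a column of $Q$ is read, and let $\Delta=60\sqrt{sm}$. For $s\ge3$ and matrices with $K(A)\le K$, where $K$ and $1/(K\varepsilon)$ exceed a fixed power of $m$, Theorem 3.1 gives the following best worst-case errors, up to powers of $m$. The error measure is defined in (2.2).

| Number of readings | Order independent of $p$ | Order depending on $p$ |
|---|---|---|
| $m\le N\le 3m/2-\Delta$ | $\min(K\varepsilon,\varepsilon^{1/2})$ | $\min(K\varepsilon,\varepsilon^{1/2})$ |
| $3m/2\le N\le 2m-\Delta$ | $\min(K\varepsilon,\varepsilon^{1/2})$ | $\min(K^{1/2}\varepsilon,\varepsilon^{2/3})$ |
| $N\ge 2m$ | at most $\varepsilon$ | at most $\varepsilon$ |

The lower bounds and the algorithm that attains the middle level appear to be new. The lower bounds hold on explicit floating point matrices factored with rounding to nearest. They are proved for real $p$, and they remain valid if everything after the factorization is exact. The powers of $m$ involved are large, so the result is an asymptotic one.

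Lower bounds on data movement for orthogonal factorizations are given in [6, 7]. They concern a prescribed set of arithmetic operations, whereas here the operations are free and the accuracy is prescribed. Our proof uses the resisting oracle technique of [8].

Sections 2 and 3 define the error and the algorithms. The upper bounds are proved in Section 4. Section 5 constructs the matrices, and Section 6 proves the lower bounds.

## 2. DATA PERTURBATION

Write $p-x^*=A\lambda$, exclude the case $p=0$, $b=0$, and put

$$\omega=\|p\|+\|x^*\|,\qquad \chi=K(A)\|x^*\|+\|A\|\,\|\lambda\|+\|p\|. \tag{2.1}$$

Then $\omega\le\chi\le2K(A)\omega$. We measure an approximate solution $x$ by

$$\varphi=\frac{\|x-x^*\|}{\chi},\qquad \rho=\frac{\|A^Tx-b\|}{\|A\|\,\omega},\qquad \psi=\max(\varphi,\rho). \tag{2.2}$$

The following standard estimate explains this choice: a backward stable algorithm must have $\psi\lesssim\varepsilon$.

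**LEMMA 2.1.** *Let $x$ solve (1.1) for data $A+G$, $b+\Delta b$, $p+\Delta p$, where each perturbation has relative norm at most $\eta$ and $\eta K(A)\le\frac12$. Then $\varphi\le4\eta$ and $\rho\le6\eta$.*

*Proof.* Let $\tilde A=A+G$, and let $\tilde P$ be the orthogonal projector onto the null space of $\tilde A^T$. Since $\tilde PA=-\tilde PG$,

$$x-x^*=\tilde P(\Delta p-G\lambda)+\tilde A^{+T}(\Delta b-G^Tx^*).$$

The first bound follows from $\|\tilde A^+\|\le2\|A^+\|$ and $\|b\|\le\|A\|\,\|x^*\|$. It implies $\|x\|\le5\omega$, and the second bound follows from $A^Tx-b=\Delta b-G^Tx$. ∎

The bound used in [1] has $K(A)\|x^*-p\|$ where $\chi$ has $\|A\|\,\|\lambda\|$. The latter can be smaller by a factor $K(A)$.

## 3. THE ALGORITHMS

We use binary arithmetic with $t$ digits and rounding to nearest, so that $\varepsilon=2^{-t}$. Underflow and overflow are excluded. As in [1], scalar products are accumulated with $2t$ digits, and we assume $n\varepsilon\le1$.

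The MGS method computes columns $\bar q_1,\dots,\bar q_m$ and a unit upper triangular matrix $\bar R$. Let $\bar d$ be the computed solution of $\bar R^Td=b$. By *step $i$* we mean the operation

$$x\leftarrow x-\frac{\bar q_i^Tx-\bar d_i}{\bar q_i^T\bar q_i}\,\bar q_i. \tag{3.1}$$

The *forward sweep* consists of steps $1,\dots,m$, and the *backward sweep* of steps $m,\dots,1$. Algorithm (3.6) of [1] is the forward sweep started at $p$. Algorithm (3.4) of [1] uses $\bar q_i^Tp$ instead of $\bar q_i^Tx$. The factorization itself obtains $\bar q_j$ by applying steps $1,\dots,j-1$, with $\bar d=0$, to the column $a_j$ of $A$.

These algorithms belong to the following class. An *algorithm with $s$ registers* has access to $p$ and to $s$ stored $n$-vectors, which are initially zero. It is deterministic, and it may:

1. load a column $\bar q_i$ into a register;
2. form the scalar product of any two vectors among $p$ and the registers;
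3. overwrite a register with a linear combination of $p$ and the registers;
4. perform any computation on scalars, and branch on the result.

Its output is one of the registers. Only loads are counted. Operation 4 may use any information about $A$, $b$, and the computed factors. In particular, $\bar R$ and all products $\bar q_i^T\bar q_j$ are available at no cost. The algorithm has *fixed order* if its sequence of loads does not depend on $p$.

Let $\Psi_N(K)$ be the infimum, over algorithms with $s$ registers and at most $N$ loads, of the worst-case value of $\psi$. The worst case is taken over floating point matrices $A$ with $m$ columns and $K(A)\le K$, and over real $b$ and $p$. Operations 2–4 are taken to be exact. Define $\Psi^{\rm fix}_N(K)$ in the same way for algorithms of fixed order.

**THEOREM 3.1.** *There is an absolute constant $c_0$ with the following property. Let $s\ge3$, $\Delta=60\sqrt{sm}$, and $m^{c_0}\le K\le m^{-c_0}/\varepsilon$.*

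(a) *If $m\le N\le 3m/2-\Delta$, then $\Psi_N(K)\asymp\min(K\varepsilon,\varepsilon^{1/2})$.*

(b) *If $3m/2\le N\le2m-\Delta$, then $\Psi_N(K)\asymp\min(K^{1/2}\varepsilon,\varepsilon^{2/3})$.*

(c) *If $m\le N\le2m-\Delta$, then $\Psi^{\rm fix}_N(K)\asymp\min(K\varepsilon,\varepsilon^{1/2})$.*

(d) *If $N\ge2m$, then $\Psi_N(K)\le\Psi_N^{\rm fix}(K)\lesssim\varepsilon$.*

*The upper bounds are attained with three registers, also when all operations are rounded.*

## 4. ROUNDOFF ERROR ANALYSIS

Throughout this section $m^{c_0}K(A)\varepsilon\le1$, with $c_0$ sufficiently large. Let $D=\operatorname{diag}(\|\bar q_i\|)$, $q_i=\bar q_i/\|\bar q_i\|$, $Q=(q_1,\dots,q_m)$, and $E=Q^TQ-I$. We use the following results of [3], which are quoted in [1, (5.2), (5.9), (5.10)]. The factorization does not break down, and

$$QD\bar R=A+O(\varepsilon\|A\|),\qquad \|D\bar R\|\lesssim\|A\|,\qquad \|E\|\lesssim K(A)\varepsilon. \tag{4.1}$$

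In particular, $\|E\|\le\frac12$.

Substitution gives $(\bar R+U)^T\bar d=b$ with $|U|\lesssim\varepsilon|\bar R|$ entrywise. Put $R=D(\bar R+U)$ and $d=D^{-1}\bar d$. Then

$$\tilde A:=QR=A+G,\qquad G=O(\varepsilon\|A\|),\qquad R^Td=b.$$

Let $\hat x$ be the projection of $p$ onto $\{x:\tilde A^Tx=b\}=\{x:Q^Tx=d\}$. Write $p-\hat x=\tilde A\hat\lambda$ and $\mu=\|A\|\,\|\hat\lambda\|/\omega$. Then

$$\|\hat x-x^*\|\lesssim\varepsilon\chi,\qquad \|\hat x\|\lesssim\omega,\qquad \mu\omega\lesssim\chi,\qquad \|p\|+\|d\|\asymp\omega. \tag{4.2}$$

The first relation is Lemma 2.1. It gives $\|\hat x-x^*\|\le\omega/2$, and hence the second. The third follows from $\hat\lambda-\lambda=\tilde A^+(x^*-\hat x-G\lambda)$. The fourth follows from $d=Q^T\hat x$ and $\|\hat x\|\le\|p\|+\|Q^+\|\,\|d\|$.

Let $P_i=I-q_iq_i^T$ and $\Pi=P_m\cdots P_1$.

**LEMMA 4.1.** *If steps $i_1,\dots,i_l$, with $l\le2m$, are applied to $x_0$, the computed vector satisfies*

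$$x-\hat x=P_{i_l}\cdots P_{i_1}(x_0-\hat x)+O\big(\varepsilon(\|x_0\|+\|\hat x\|)\big).$$

*Moreover, $\Pi A$ and $\Pi\tilde A$ are $O(\varepsilon\|A\|)$.*

*Proof.* Since $d_i=q_i^T\hat x$, an exact step multiplies $x-\hat x$ by $P_i$. Its rounding error is $O(\varepsilon(\|x\|+\|\hat x\|))$. As $\|P_i\|\le1$, the first statement follows by induction. The same argument applied to the factorization gives $\bar q_j=P_{j-1}\cdots P_1a_j+O(\varepsilon\|a_j\|)$. Since $P_j\bar q_j=0$, the second statement follows. ∎

The next theorem collects the properties of the sweeps. Its substance goes back to [3–5], and we prove it in the form needed here.

**THEOREM 4.1.**

(i) *The forward sweep from $p$ gives $\varphi\lesssim\varepsilon$ and $\rho\lesssim(1+\mu)\varepsilon$.*

(ii) *At most $m$ arbitrary steps from $p$, followed by the backward sweep, give $\rho\lesssim\varepsilon$ and $\varphi\lesssim\varepsilon+K(A)\varepsilon\omega/\chi$.*

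(iii) *The forward sweep from $p$, followed by the backward sweep, gives $\psi\lesssim\varepsilon$.*

(iv) *The backward sweep from $0$ gives $\psi\lesssim1/K(A)$.*

*Proof.* We use (4.2) and the identity $A^Tx-b=\tilde A^T(x-\hat x)-G^Tx$.

(i) Here $x-\hat x=\Pi(p-\hat x)+O(\varepsilon\omega)$. Substituting $p-\hat x=A\lambda+(x^*-\hat x)$ gives the bound on $\varphi$. Substituting $p-\hat x=\tilde A\hat\lambda$ gives the bound on $\rho$.

(ii) Here $x-\hat x=\Pi^Tv+O(\varepsilon\omega)$, where $v$ is in the range of $Q$ and $\|v\|\lesssim\omega$. Lemma 4.1 gives $\|\tilde A^T\Pi^Tv\|\lesssim\varepsilon\|A\|\omega$, which bounds $\rho$. Since $\Pi^Tv$ is in the range of $\tilde A$, it also gives $\|\Pi^Tv\|\lesssim K(A)\varepsilon\omega$, which bounds $\varphi$.

(iii) The backward sweep increases $\|x-\hat x\|$ by at most $O(\varepsilon\omega)$. Now use (i) for $\varphi$ and (ii) for $\rho$.

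(iv) Apply (ii) to the problem with $p=0$, whose solution has norm at most $\|x^*\|$. It follows that $\rho\lesssim\varepsilon$ and $\|x\|\lesssim\|x^*\|\le\chi/K(A)$. ∎

By (i), (ii), and (4.2), the forward sweep loses at most a factor of order $1+\mu$, and the backward sweep at most a factor of order $1+K(A)/\mu$. The number $\mu$ cannot be computed until all the columns have been read. The following algorithm reads them in an order that leaves both sweeps half finished. Let $m'=\lfloor m/2\rfloor$.

**Algorithm H.**

1. Apply steps $1,\dots,m'$ to $p$, obtaining $u$.
2. Apply steps $m,\dots,m'+1$ to a copy of $u$, obtaining $v$.
3. During these $m$ loads also form $\gamma=Q^Tp-d$. Then solve $D\bar R\tilde\lambda=\gamma$.
4. If $\|A\|\,\|\tilde\lambda\|\le K(A)^{1/2}(\|p\|+\|d\|)$, apply steps $m'+1,\dots,m$ to $u$ and return the result. Otherwise apply steps $m',\dots,1$ to $v$ and return the result.

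In the test, $\|A\|$ and $K(A)$ are needed only to within powers of $m$, so they can be taken from $D\bar R$.

**THEOREM 4.2.** *Algorithm H uses three registers and at most $\lceil3m/2\rceil$ loads. If $K(A)^{3/2}\varepsilon\le m^{-c}$, for a sufficiently large absolute constant $c$, it gives $\psi\lesssim K(A)^{1/2}\varepsilon$.*

*Proof.* The counts are immediate. We have $\gamma=Q^T(p-\hat x)=(I+E)R\hat\lambda$ and $\|R\hat\lambda\|\lesssim\omega$. The computed $\gamma$ has error $O(\varepsilon\omega)$, and $\tilde\lambda$ solves a system with matrix $R+O(\varepsilon\|A\|)$. Hence, by (4.1),

$$\|A\|\,\|\tilde\lambda-\hat\lambda\|\lesssim K(A)^2\varepsilon\,\omega.$$

By (4.2) and the hypothesis, this error is at most half the threshold of the test. In the first branch, therefore, $\mu\lesssim K(A)^{1/2}$, and Theorem 4.1(i) applies. In the second branch $\chi\gtrsim\mu\omega\gtrsim K(A)^{1/2}\omega$, and Theorem 4.1(ii) applies. ∎

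*Proof of the upper bounds in Theorem 3.1.* Part (d) is Theorem 4.1(iii). For (a) and (c), start the backward sweep from $p$ if $K(A)\le\varepsilon^{-1/2}$, and from $0$ otherwise. This gives $\psi\lesssim\min(K(A)\varepsilon,1/K(A))$. For (b), use Algorithm H when Theorem 4.2 applies, and the backward sweep from $0$ otherwise. This gives $\psi\lesssim\min(K(A)^{1/2}\varepsilon,1/K(A))$. The two minima are at most $\varepsilon^{1/2}$ and $\varepsilon^{2/3}$, respectively. ∎

The two algorithms of [1] can already be separated with two columns. Take $\varepsilon=2^{-53}$, $\delta=2^{-27}$, $b=0$, and

$$a_1=\tfrac12(1,1,1,1,0,0)^T,\qquad a_2=a_1+\varepsilon e_1+\delta e_5,\qquad p=a_1+\delta e_6.$$

Then $x^*=\delta e_6$ and $\chi<5$. The product $a_1^Ta_2=1+\varepsilon/2$ rounds to $1$, so $\bar q_2=\varepsilon e_1+\delta e_5$. Algorithm (3.6) of [1] returns $x^*$ exactly. Algorithm (3.4) of [1] finds $\bar q_2^Tp=\delta^2$ and returns approximately $\delta e_6-\delta e_5$, which has no correct digit. The same rounding mechanism is used in the next section.

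## 5. BASIC RESULTS FOR THE LOWER BOUNDS

From now on $60\sqrt{sm}\le m$. Put

$$g=2\big\lceil\sqrt{m/s}\,\big\rceil,\qquad k=\lfloor m/(g+1)\rfloor.$$

Divide the first $k(g+1)$ indices into $k$ consecutive *groups* of $g+1$ indices each. The first index $f_h$ of group $h$ is its *leader*, and the other $g$ indices are *regular*. For regular $j$, let $h(j)$ be its group and let $\sigma_j=(-1)^j$. These signs sum to zero in each group. A *pair* consists of two distinct regular indices in the same group.

Choose a prime $\pi$ with $m<\pi<2m$. For regular $i$ and any group $h$, let $c_{ih}\in\{1,\dots,\pi-1\}$ be the inverse of $i-f_h$ modulo $\pi$.

**LEMMA 5.1.** *For any $2s$ disjoint pairs $(i,i')$ and any $4s$ groups $h$, the $2s\times4s$ matrix $(c_{ih}-c_{i'h})$ has rank $2s$.*

*Proof.* The $4s$ indices and $4s$ groups define a square submatrix of $(c_{ih})$. By Cauchy's determinant formula its determinant is nonzero modulo $\pi$, and hence nonzero. Differences of disjoint pairs of its rows are therefore independent. ∎

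Let $\alpha$ be the power of $2$ with $1/(64m)<\alpha^2\le1/(16m)$. Let $\delta$ and $\theta$ be powers of $2$ such that

$$\delta\theta=2\alpha^2\varepsilon,\qquad \delta\le m^{-3},\qquad \theta\le m^{-3}. \tag{5.1}$$

Define an upper triangular matrix $R$ as follows. Its diagonal entries are $\delta$ at the leaders and $1$ elsewhere. Its other nonzero entries are

$$r_{i,f_h}=1\quad(i\text{ regular},\ i<f_h),\qquad r_{f_{h(j)},j}=\sigma_j\quad(j\text{ regular}).$$

Define a strictly upper triangular matrix $W$ whose only nonzero entries are

$$w_{i,f_h}=\theta\sigma_ic_{ih},\qquad w_{ij}=-\theta\sigma_i\sigma_jc_{ih}\qquad(i,j\text{ regular},\ h=h(j)>h(i)).$$

Because the signs cancel in each group, the only nonzero entries of $WR$ are

$$(WR)_{i,f_h}=\delta\theta\sigma_ic_{ih}\qquad(i\text{ regular},\ i<f_h). \tag{5.2}$$

They have modulus less than $\varepsilon/4$, and they occur where $R$ has an entry $1$.

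For the same reason, the solution of $R\lambda=y$ is

$$\lambda_{f_h}=\frac1\delta\Big(y_{f_h}-\sum_{h(j)=h}\sigma_jy_j\Big),\qquad \lambda_j=y_j-\sum_{h>h(j)}\lambda_{f_h}\quad(j\text{ regular}), \tag{5.3}$$

with $\lambda_j=y_j$ outside the groups. Thus $\|R\|\lesssim1$ and $\|R^{-1}\|\lesssim1/\delta$. Also, $E=W+W^T$ satisfies $\|E\|\le2m^2\theta\le\frac12$.

**LEMMA 5.2.** *There is an $n\times m$ matrix $Q$, with $m<n\le m^2$ and $Q^TQ=I+E$, such that $A=QR$ is a floating point matrix for which MGS computes exactly $\bar q_j=r_{jj}q_j$. Moreover, $\|A\|\lesssim1$ and $K(A)\lesssim1/\delta$.*

*Proof.* Let $\nu=\theta/\alpha$. This is a power of $2$, and (5.1) gives $m\varepsilon\le\nu\le m^{-2}\le\alpha$.

For each nonzero $w_{ij}$, give $Q$ a row with entry $\alpha$ in column $i$, entry $w_{ij}/\alpha$ in column $j$, and zeros elsewhere. All these entries are integer multiples of $\nu$. Each column now has squared norm at most $m\alpha^2+4m^3\nu^2<1$. By the four-square theorem, four more rows for each column, zero in all other columns and with entries that are multiples of $\nu$, make its norm exactly $1$. Then $Q^TQ=I+E$, and the bounds on $n$, $\|A\|$, and $K(A)$ follow.

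Consider the vectors

$$a_j^{(i)}=\sum_{l=i}^j r_{lj}q_l\qquad(1\le i\le j).$$

Each of their entries has one of three forms:

- a multiple of $\nu$ of modulus at most $2$;
- $\delta$ times such a number;
- $\alpha+\delta w_{l,f_h}/\alpha=\alpha(1+2\varepsilon\sigma_lc_{lh})$.

All of these are floating point numbers. In particular, so are the entries of $a_j=a_j^{(1)}$.

We show by induction that $a_j^{(i)}$ is the vector held in column $j$ before step $i$. Scaling by the powers of two $r_{ii}$ does not affect rounding, so we may use $q_i$ in place of $\bar q_i$. For $i<j$,

$$q_i^Tq_i=1,\qquad q_i^Ta_j^{(i)}=r_{ij}+(WR)_{ij}.$$

Every term of these scalar products is an integer multiple of $\min(\nu^2,2\alpha^2\varepsilon)$, which is a power of $2$ and is at least $m^2\varepsilon^2$. The partial sums have modulus at most $m$. The accumulation with $2t$ digits is therefore exact.

By (5.2) the resulting coefficient rounds to $r_{ij}\in\{0,\pm1\}$. The multiplication by $q_i$ and the subtraction are then exact, and they produce $a_j^{(i+1)}$. Finally, $a_j^{(j)}=r_{jj}q_j$. ∎

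The last lemma will be used to defeat all possible choices of columns to be read again.

**LEMMA 5.3.** *Let $\mathcal S\subset\mathbb R^m$ be a subspace of dimension at most $s$, and let $s'\le4s$. Consider a family of at most $m^{4s}$ couples $(B,L)$. Each $L$ is a real $2s\times m$ matrix, and each $B$ is a $2s\times s'$ integer matrix of rank $2s$ with entries of modulus less than $2m$. Then there is a unit vector $\xi$ such that*

$$\operatorname{dist}(B\xi,L\mathcal S)\ge m^{-8}\qquad\text{for every couple }(B,L).$$

*Proof.* Let $\xi$ be a standard normal vector in $\mathbb R^{s'}$. With probability at least $\frac34$ we have $\|\xi\|\le2\sqrt m$, and then $\|B\xi\|\le4m^{5/2}$ for every $B$.

Since $\det(BB^T)$ is a positive integer, $B\xi$ has a density bounded by $1$. The points of $\mathbb R^{2s}$ that have norm at most $4m^{5/2}$ and lie within $\tau$ of a given $s$-dimensional subspace have volume at most $(8m^{5/2})^s(2\tau)^s$. For $\tau=m^{-13/2}/32$, the sum of these volumes over the family is at most $\frac12$.

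Hence some $\xi$ of norm at most $2\sqrt m$ has all the distances greater than $\tau$. After normalization they are at least $m^{-7}/64\ge m^{-8}$. ∎

## 6. LOWER BOUNDS

Fix the matrix of Lemma 5.2, the vector $b=0$, and an algorithm with $s$ registers and at most $N\ge m$ loads. Put

$$M=k+4s+4sg.$$

Then $M\le8.5\sqrt{sm}+12s\le\Delta/6$, and the number of regular indices is $kg\ge m-M$.

### (a) The unread columns

Run the algorithm on a unit vector orthogonal to the range of $Q$. Let $T$ be the first moment at which only $M$ regular columns have never been loaded, or the moment of termination if this comes first. Let $Y$ be a set of $M$ regular indices not loaded up to $T$.

At time $T$ each register has the form $\beta p+Qu$. Let $\mathcal S$ be the span of these $s$ vectors $u$. Call $p$ *admissible* if $\|p\|=1$ and $Q^Tp$ vanishes outside $Y$. For every admissible $p$, all scalar products formed up to $T$ have the same values as in the run just described. The algorithm therefore behaves identically up to $T$, and its output has the form

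$$x=\beta p+Q(u+u'),\qquad u\in\mathcal S, \tag{6.1}$$

where $u'$ vanishes outside the set of columns loaded after $T$. The number of loads after $T$ is at most

$$N-m+2M. \tag{6.2}$$

Let $H$ consist of the last $4s$ groups that meet $Y$, and choose an index $j_h\in Y$ in each group $h\in H$. The *front* is the set of regular indices in the groups that precede all of $H$. The *back* is the set of the remaining regular indices.

Any $k+4s$ regular indices contain $2s$ disjoint pairs, since at most one index in each group need remain unpaired. The front contains at least $M-4sg=k+4s$ indices of $Y$. Choose from them disjoint pairs $(i_l,i_l')$, $l=1,\dots,2s$.

We say that the front, or the back, is *neglected* in a run if at least $M$ of its indices outside $Y$ are not loaded after $T$.

**LEMMA 6.1.** *Let $p$ be admissible. If $N\le2m-\Delta$, at least one of the two parts is neglected. If $N\le3m/2-\Delta$, the larger part is neglected.*

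*Proof.* If neither part is neglected, more than $kg-3M\ge m-4M$ loads follow $T$. Then (6.2) gives $N>2m-6M$. If the larger part is not neglected, more than $kg/2-2M$ loads follow $T$, and $N>3m/2-9M/2$. ∎

### (b) The choice of the point

We now show that neglecting the front leaves a large residual, while neglecting the back leaves a large forward error. A parameter $\kappa$ determines the size of $\lambda$, and with it the balance between these two effects.

**THEOREM 6.1.** *There is an absolute constant $c_1$ with the following property. If $\delta\le\kappa\le1$ and $\theta\le m^{-c_1}\kappa$, there is an admissible $p$ such that:*

(i) *if the front is neglected, then $\psi\gtrsim\min(\delta,\theta\kappa)$;*

(ii) *if the back is neglected and $\kappa\le m^{-c_1}$, then $\psi\gtrsim\theta\delta/\kappa$.*

*Proof.* We apply Lemma 5.3 to two families.

The first family has one couple for each choice of $2s$ disjoint pairs $(j,j')$ in the front and outside $Y$. The rows of $L$ are $\sigma_je_j^T-\sigma_{j'}e_{j'}^T$, and the corresponding rows of $B$ are $(c_{jh}-c_{j'h})_{h\in H}$. By Lemma 5.1, $B$ has rank $2s$. Let $\xi$ be the unit vector given by Lemma 5.3.

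For the second family, choose $2s$ indices $j$ in the back and outside $Y$. The rows of $L$ are $\sigma_je_j^T$, and the corresponding rows of $B$ are $(c_{i_l,h(j)}-c_{i'_l,h(j)})_{l=1}^{2s}$. Keep only the choices for which $B$ is nonsingular. Let $\zeta$ be the unit vector given by Lemma 5.3.

Define

$$\gamma=\sum_{l=1}^{2s}\zeta_l\big(\sigma_{i_l}e_{i_l}-\sigma_{i_l'}e_{i_l'}\big)+\kappa\sum_{h\in H}\xi_h\sigma_{j_h}e_{j_h},\qquad y=(I+E)^{-1}\gamma,$$

and

$$p=\vartheta Qy+z.$$

Here $z$ is orthogonal to the range of $Q$, $\|z\|=\kappa/2$, and $\vartheta>0$ is chosen so that $\|p\|=1$. Since $\|\gamma\|^2=2+\kappa^2$ and $\|E\|\le\frac12$, we have $\frac13\le\vartheta\le1$. The point is admissible because $Q^Tp=\vartheta\gamma$.

For this point $x^*=z$ and $\lambda=\vartheta R^{-1}y$. By (5.3), $R^{-1}$ leaves the first sum in $\gamma$ unchanged. Since $y=\gamma+O(\theta)$, we obtain $\|\lambda\|\lesssim1+(\kappa+\theta)/\delta$. Consequently,

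$$\chi\lesssim\kappa/\delta,\qquad \|A\|\,\omega\lesssim1. \tag{6.3}$$

For regular $j\notin Y$, the expansion $y=\gamma-E\gamma+O(\theta^2)$ and the definition of $W$ give

$$\sigma_jy_j=\theta\kappa\sum_{h\in H,\ h>h(j)}c_{jh}\xi_h+\theta\sum_{h(i)<h(j)}c_{i,h(j)}\sigma_i\gamma_i+O(\theta^2). \tag{6.4}$$

The pairs $(i_l,i_l')$ contribute nothing to the first sum, because their terms cancel within each group. The second sum depends on $j$ only through $h(j)$. It follows that

$$Ly=\theta\kappa B\xi+O(\theta^2)\qquad\text{in the first family}, \tag{6.5}$$

$$Ly=\theta B\zeta+O(\theta\kappa+\theta^2)\qquad\text{in the second family}. \tag{6.6}$$

By (6.1), the output is $x=\beta z+Qv$ with $v=\beta\vartheta y+u+u'$, and

$$\|x-x^*\|^2=(\beta-1)^2\kappa^2/4+\|Qv\|^2.$$

If $\beta<\frac12$, then (6.3) gives $\varphi\gtrsim\delta$. Since $\theta\le\kappa$, this proves both (i) and (ii).

Suppose now that $\beta\ge\frac12$. By (6.3),

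$$\|v\|\lesssim\varphi\kappa/\delta. \tag{6.7}$$

If $L$ involves only columns that are not loaded after $T$, then $Lu'=0$, and therefore

$$\|Lv\|\ge\tfrac16\operatorname{dist}(Ly,L\mathcal S). \tag{6.8}$$

(i) If the front is neglected, the indices that are not loaded contain $2s$ disjoint pairs outside $Y$. So (6.8) holds for some $L$ in the first family. By (6.5) and Lemma 5.3, $\|Lv\|\gtrsim\theta\kappa$ when $c_1$ is large enough.

For regular $j$, row $j$ of $R^T$ is $e_j^T+\sigma_je_{f_{h(j)}}^T$. Hence $LR^T=L$, and

$$LA^Tx=LQ^Tx=Lv+LEv.$$

Using (6.3) and (6.7), we find

$$\theta\kappa\lesssim\|A^Tx\|+\theta\|v\|\lesssim\rho+\theta\kappa\,\varphi/\delta.$$

Thus $\rho\gtrsim\theta\kappa$ or $\varphi\gtrsim\delta$.

(ii) If the back is neglected, its indices outside $Y$ that are not loaded meet at least $4s$ groups. By Lemma 5.1, $2s$ of these indices give a nonsingular $B$. So (6.8) holds for some $L$ in the second family. By (6.6) and Lemma 5.3, $\|Lv\|\gtrsim\theta$ when $c_1$ is large enough. Now (6.7) gives $\varphi\gtrsim\theta\delta/\kappa$. ∎

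### (c) The choice of the parameters

*Proof of the lower bounds in Theorem 3.1.* In each of (a), (b), and (c), the hypotheses imply $\Delta\le m$, as assumed in Section 5. We choose an absolute constant $c_2$ large in terms of $c_1$, and then $c_0$ large in terms of $c_2$. Note that both $1/K$ and $\varepsilon^{1/2}$ are at most $m^{-c_0}$.

For (a) and (c), let $\delta$ be the least power of $2$ such that

$$\delta\ge m^{c_2}\max(1/K,\varepsilon^{1/2}),$$

and let $\theta=2\alpha^2\varepsilon/\delta$. Then (5.1) holds, $K(A)\le K$, $\delta\le m^{-c_1}$, and $\theta\le m^{-c_1}\delta$. Moreover,

$$\theta\asymp\min(K\varepsilon,\varepsilon^{1/2}).$$

By Lemma 6.1, one part is neglected for every admissible $p$, and it can be identified before $p$ is chosen. In (a) it is the larger part. In (c) it is determined by the fixed sequence of loads. Apply Theorem 6.1 with $\kappa=1$ if this part is the front, and with $\kappa=\delta$ if it is the back. In both cases $\psi\gtrsim\theta$.

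For (b), let $\delta$ be the least power of $2$ such that

$$\delta\ge m^{c_2}\max(1/K,\varepsilon^{2/3}),$$

and put $\theta=2\alpha^2\varepsilon/\delta$ and $\kappa=\delta^{1/2}$. Again (5.1) holds and $K(A)\le K$. Also $\kappa\le m^{-c_1}$ and $\theta\le m^{-c_1}\kappa$. By Lemma 6.1, one of the two parts is neglected on the point given by Theorem 6.1. Whichever it is,

$$\psi\gtrsim\theta\delta^{1/2}\asymp\varepsilon\delta^{-1/2}\asymp\min(K^{1/2}\varepsilon,\varepsilon^{2/3}).\qquad∎$$

## 7. CONCLUSIONS

With MGS factors, Algorithm (3.6) of [1] has a forward error at the level of the perturbation bound of Lemma 2.1. Algorithm (3.4) of [1] does not, as the example in Section 4 shows.

For large $m$ and $s=o(m)$, no one-sweep algorithm in the class of Section 3 has both this accuracy and a small residual. Up to powers of $m$, half of the digits are lost in the worst case, and this remains so until almost half of the columns are read a second time. From that point an order of reading that depends on $p$ reduces the loss to a third of the digits. No further improvement is possible until almost the whole second sweep is made. The two sweeps of [4, 5] are thus asymptotically optimal in this class.

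The Householder and Givens methods give $\|E\|\lesssim\varepsilon$ [1, Section 5]. Then $\Pi Q=O(\varepsilon)$, and the argument of Section 4 gives $\psi\lesssim\varepsilon$ after one sweep. Hence, for $m<n$, there is a difference between these methods and MGS that the bounds of [1] do not show.

The lower bounds do not cover randomized algorithms, algorithms that operate on individual components of the vectors, or algorithms that also load columns of $A$. We have not determined the best powers of $m$, or the behavior within $\Delta$ loads below the two thresholds.
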